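# From Linear to Quadratic: The Width Required by Locally Polyak–Łojasiewicz Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Aich, Aich and Wade derive linear convergence of gradient descent from a Polyak–Łojasiewicz (PL) inequality on a region around initialization. They obtain this inequality by keeping the Neural Tangent Kernel (NTK) well conditioned throughout the region. We determine how large a ball can play this role for two-layer softplus networks of width $m$ in the NTK scaling.

For every $\varepsilon>0$ we construct $n$ inputs of norm at most one whose initial kernel has a smallest eigenvalue within a factor $n^{o(1)}$ of the largest possible. This eigenvalue falls below any prescribed power of $1/n$ within distance $n^{\varepsilon}\sqrt{m/n}$ of initialization. Under a paired Gaussian initialization with $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$, every ball around initialization in which the loss can be halved has an equally small PL constant. Both the radius $\sqrt{m/n}$ and the width $n^2$ are optimal up to factors $n^\varepsilon$.

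The collapse of the kernel need not slow training. On the same inputs with Gaussian labels, we prove that gradient descent converges at the NTK rate at width $n^{1+\varepsilon}$. Yet every ball around initialization that contains its trajectory also contains a nearly singular kernel.

## 1 Introduction

Many convergence proofs for neural networks have three steps. The NTK is shown to be positive at initialization, positivity is extended to a ball, and gradient descent (GD) is confined to that ball. Aich, Aich and Wade [1] call the resulting neighborhood a *Locally Polyak–Łojasiewicz Region* (LPLR). If the initial kernel has smallest eigenvalue $\lambda_0$ and is $L_\Theta$-Lipschitz on a region of radius $r$, they obtain the PL constant $\lambda_0-L_\Theta r$. They assume containment of the iterates, and they associate the result with a width requirement that depends on depth rather than sample size.

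**The question.** Suppose the Lipschitz estimate is replaced by the best possible argument. How large can the ball become, and at what width does it first reach a point of small loss?

**The answer, and its scope.** For two-layer softplus networks with a well-conditioned initial kernel, the worst-case radius is $\sqrt{m/n}$ and the worst-case width is $n^2$, up to factors $n^\varepsilon$. The condition in [1] allows a radius of at most about $\sqrt m/n$. It can therefore be improved by a factor of about $\sqrt n$, and by no more. Our lower bound concerns the true PL constant of the ball, so it applies to every method of estimating that constant.

**Proof strategy.** We place alternating labels on a grid. A neuron detects them only if a line determined by its weights passes near one particular frequency, modulo the dual lattice. Only about one neuron in $n$ does so. Resetting these few neurons makes the labels almost orthogonal to the tangent space of the model.

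**Contributions.**

1. **The optimal radius.** The smallest NTK eigenvalue can collapse by an arbitrary polynomial factor just beyond the radius given by the standard Jacobian estimate (Theorem 5.3).
2. **A nearly quadratic width lower bound.** Below this width, no ball around initialization both reaches small loss and has a useful PL constant (Theorem 5.4). Proposition 5.5 matches both bounds.
3. **A separation between balls and trajectories.** At nearly linear width, a product of small neuron-wise balls is an LPLR. For Gaussian labels it contains the whole GD trajectory, while the kernel collapses inside the enclosing Euclidean ball (Theorem 5.8).
4. **A limit on diagnostics.** The collapse is invisible to subset kernels on up to $n^{1-\varepsilon}$ inputs (Corollary 6.1).

**Paper organization.** Sections 2 and 3 cover earlier work and notation. Section 4 builds the example, and Section 5 proves the main results. Section 6 treats empirical diagnostics, and Section 7 concludes.

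## 2 Related Work

### 2.1 PL inequalities on a ball

Oymak and Soltanolkotabi [2] and Liu, Zhu and Belkin [3] derive containment and linear convergence from uniform conditioning on a sufficiently large ball. Proposition 5.5 is their argument, included only to show that our bounds are attained. The regions in [1] also satisfy a quasi-convexity condition. We do not impose it, which makes the lower bounds stronger.

### 2.2 Width bounds for shallow networks

Write $\lambda$ for the smallest eigenvalue of the relevant unnormalized kernel. For smooth activations and unit-norm inputs, the width requirement of Oymak and Soltanolkotabi [4] is of order $n^2/\lambda^2$ in the worst case. Quadratic bounds for ReLU networks, in other scalings, appear in Nguyen [5] and Munteanu et al. [6]. Song et al. [7] obtain a subquadratic bound under the normalization $\|y\|\le1$, whereas our labels have norm $\sqrt n$.

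For the squared loss, the lower bound in [6] is $\Omega(n)$, and it comes from memorization capacity. Capacity cannot give a substantially superlinear bound, because about $n$ neurons already interpolate. Our bound holds at widths where interpolants exist and the initial kernel is well conditioned. We know of no published superlinear lower bound for PL balls in this regime.

### 2.3 Origins of the techniques

Eldan and Shamir [8] used the fact that a neuron's Fourier transform is supported on a line. Shamir [9] used oscillating targets to make gradients uninformative, and [6] uses alternating labels on a circle. Our example must in addition keep the entire initial kernel well conditioned. The gap between the $L^1$ and $L^2$ norms of the Dirichlet kernel makes this possible.

Bounding a kernel from below by one Hermite component follows [4]. Neuron-wise neighborhoods appear in Du et al. [10], and paired initialization appears in [6, 11].

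## 3 Notation

Let $\sigma(z)=\log(1+e^z)$, the activation used in the controlled experiments of [1]. We study
$$
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j),
\qquad
\mathcal L(\theta)=\frac1{2n}\|f_\theta-y\|^2 .
$$
Here $f_\theta\in\mathbb R^n$ lists the outputs on inputs $x_k\in\mathbb R^d$ with $\|x_k\|\le1$. All coordinates of the neurons $\vartheta_j=(a_j,w_j,b_j)$ are trained.

Under *independent initialization*, the initial neurons $\vartheta_j^0$ are independent standard Gaussian vectors. Under *paired initialization*, $m$ is even, half of the neurons are drawn in this way, and each has a twin with the opposite sign of $a_j$. In that case $f_{\theta_0}=0$.

Let $J_\theta$ be the Jacobian of $f_\theta$, and write $J_0=J_{\theta_0}$. As in [1], set $\Theta_\theta=\frac1nJ_\theta J_\theta^\top$ and $\lambda_0=\lambda_{\min}(\Theta_{\theta_0})$. Let $B(r)$ be the closed Euclidean ball of radius $r$ around $\theta_0$. A region $\mathcal R$ is an *LPLR with constant $\mu$* if
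$$
\tfrac12\|\nabla\mathcal L(\theta)\|^2\ge\mu\,(\mathcal L(\theta)-\mathcal L^*_{\mathcal R})
\quad\text{for all }\theta\in\mathcal R,
\qquad \mathcal L^*_{\mathcal R}=\min_{\mathcal R}\mathcal L. \tag{1}
$$
If $\lambda_{\min}(\Theta_\theta)\ge\mu$ on $\mathcal R$, then $\frac12\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ there, which implies (1). In particular, the hypotheses of the convergence theorem in [1] drive the loss to zero inside $\mathcal R$. We will require only $\mathcal L^*_{\mathcal R}\le1/4$.

For $v\in\mathbb R^n$ define
$$
G_v(a,w,b)=a\sum_kv_k\,\sigma(\langle w,x_k\rangle+b).
$$
The $j$th block of $J_\theta^\top v$ is $m^{-1/2}\nabla G_v(\vartheta_j)$. Derivative tensors carry the Hilbert–Schmidt norm. Every derivative of $\sigma$ is bounded, so
$$
\|\nabla^\nu G_v(\vartheta)\|\le C_\nu(1+\|\vartheta\|)\|v\|_1\le C_\nu(1+\|\vartheta\|)\sqrt n\,\|v\|
\qquad(\nu\ge1). \tag{2}
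$$

Throughout, fix $\varepsilon\in(0,1/2)$ and $A\ge3$, and put $\gamma=\varepsilon/20$. Constants may depend on these parameters. We let $d\to\infty$, with $d=\Theta(\log n)$, and inequalities are asserted for sufficiently large $d$. Unless stated otherwise, $n^{1+\varepsilon}\le m\le n^A$. "With high probability" means with probability tending to one, uniformly in $m$.

With high probability, every coordinate of $\theta_0$ has absolute value at most $d$. We use this event without further comment. On it, (2) gives $\|J_0\|_F^2\le Cd^3n$, and hence $\lambda_0\le Cd^3/n$. Thus $\lambda_0=n^{-1-o(1)}$ is essentially the best possible value.

## 4 From a Checkerboard to Rare Neurons

Fix an integer $p\ge2+(A+3)/\gamma$, and then an even integer $q\ge4$ with $4p\log q\le q^\gamma$. Let $W$ be the probability mass function of a sum of $p$ independent uniform variables on $\{0,\dots,q-1\}$.

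**Definition 4.1 (Tapered checkerboard).** Put $h=1/(pq\sqrt d)$. For $k\in\{0,\dots,p(q-1)\}^d$, let
$$
x_k=hk,\qquad y_k=c\,(-1)^{k_1+\dots+k_d}\prod_{i=1}^dW(k_i),
$$
where $c>0$ is chosen so that $\|y\|^2=n$.

We have $\|x_k\|\le1$, $q^d\le n\le(pq)^d$, and $c=\|y\|_1\le n$. Since $W\le1/q$, also $|y_k|\le p^d\le n^\gamma$.

The Fourier transform of the labels is
$$
\widehat y(\xi)=\sum_ky_ke^{\mathrm i\langle\xi,k\rangle}=c\prod_{i=1}^dD(\xi_i)^p,
\qquad
D(t)=\frac1q\sum_{s=0}^{q-1}(-e^{\mathrm it})^s .
$$
Let $\operatorname{gap}(t)$ be the distance from $t$ to $\pi+2\pi\mathbb Z$. The definition and the geometric sum formula give
$$
D(0)=0,\qquad |D'|\le\frac q2,\qquad |D(t)|\le\min\Big\{1,\frac{\pi}{q\operatorname{gap}(t)}\Big\}. \tag{3}
$$
Both $\widehat y$ and its gradient vanish at zero, so $y$ is orthogonal to every affine function of the inputs. Write $P(\xi)=\prod_i|D(\xi_i)|$.

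**Definition 4.2 (Quiet and resonant weights).** A vector $w$ is *quiet* if $\|w\|_\infty\le d$ and $P(h\omega w)\le n^{-\gamma}$ for all $|\omega|\le d^2$. Otherwise it is *resonant*.

Note that $w=0$ is quiet.

**Lemma 4.3 (Quiet neurons miss the labels).** *Let $F(w,b)=\sum_ky_k\sigma(\langle w,x_k\rangle+b)$. If $w$ is quiet, then for every $b\in\mathbb R$,*
$$
|F(w,b)|+\|\nabla F(w,b)\|\le n^{-A-1}.
$$

*Proof.* The function $\sigma''$ is the logistic density, whose characteristic function is $\psi(\omega)=\pi\omega/\sinh(\pi\omega)$. Fourier inversion and two integrations give
$$
\sigma(z)=\log2+\frac z2+\frac1{2\pi}\int\psi(\omega)\frac{1+\mathrm i\omega z-e^{\mathrm i\omega z}}{\omega^2}\,d\omega .
$$
Summing against $y$ removes the affine terms:
$$
F(w,b)=-\frac1{2\pi}\int\psi(\omega)\,\omega^{-2}e^{\mathrm i\omega b}\,\widehat y(h\omega w)\,d\omega .
$$
Abbreviate $P=P(h\omega w)$. By (3),
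$$
|\widehat y(h\omega w)|\le nP^p,\qquad
\big\|\nabla_w[\widehat y(h\omega w)]\big\|\le n|\omega|P^{p-1},\qquad
P\le|D(h\omega w_1)|\le\sqrt d\,|\omega| .
$$
The last estimate absorbs the negative powers of $\omega$. Differentiating under the integral, we obtain
$$
|F|+\|\nabla F\|\le nd\int\psi(\omega)P^{p-2}\,d\omega
\le Cnd\,\big(n^{-\gamma(p-2)}+e^{-d^2}\big),
$$
where the integral was split at $|\omega|=d^2$. The choice of $p$ finishes the proof. ∎

**Lemma 4.4 (Resonance is rare).** *A standard Gaussian $w$ is resonant with probability at most $n^{3\gamma-1}$.*

*Proof.* Put $U(t)=\min\{1,2\pi/(q\operatorname{gap}(t))\}$. By (3), $|D(t')|\le U(t)$ whenever $|t-t'|\le\pi/q$.

Let $Z$ be a centered Gaussian of any variance. We claim that
$$
\Pr(\operatorname{gap}(Z)\le u)\le2u/\pi\qquad(0\le u\le\pi).
$$
This is immediate for variance zero. Otherwise $|Z|$ has a nonincreasing density. For each integer $s\ge0$, the interval $[(2s+1)\pi-u,(2s+1)\pi+u]$ therefore carries at most a fraction $2u/(\pi+u)$ of the mass of $[2s\pi,(2s+1)\pi+u]$. The latter intervals have disjoint interiors, which proves the claim. Consequently,
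$$
\mathbb E\,U(Z)\le\int_0^1\min\Big\{1,\frac4{qt}\Big\}dt\le\frac{4\log q}q .
$$
For each fixed $\omega$, independence of the coordinates gives
$$
\mathbb E\prod_iU(h\omega w_i)\le\frac{(4p\log q)^d}{(pq)^d}\le n^{\gamma-1}.
$$
The product thus exceeds $n^{-\gamma}$ with probability at most $n^{2\gamma-1}$.

Apply this at the $2d^3+1$ points of $d^{-1}\mathbb Z\cap[-d^2,d^2]$. If $\|w\|_\infty\le d$, rounding $\omega$ to this set changes each $h\omega w_i$ by at most $h\le\pi/q$. The probability of resonance is therefore at most
$$
(2d^3+1)n^{2\gamma-1}+2de^{-d^2/2}\le n^{3\gamma-1}.\qquad∎
$$

By Markov's inequality, under either initialization and with high probability,
$$
\#\{j:w_j^0\text{ is resonant}\}\le mn^{4\gamma-1}. \tag{4}
$$

## 5 Main Theoretical Results

### 5.1 NTK conditioning at initialization

We first show that the initial kernel is well conditioned, even though almost all neurons miss the direction $y$. For a standard Gaussian $\vartheta$, define the quadratic forms
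$$
Q_\nu(v)=\mathbb E\|\nabla^\nu G_v(\vartheta)\|^2,\qquad
\widehat Q_\nu(v)=\frac1m\sum_j\|\nabla^\nu G_v(\vartheta_j^0)\|^2 .
$$
In particular, $\widehat Q_1(v)=\|J_0^\top v\|^2$.

**Lemma 5.1 (Population conditioning).** *For all $v$,*
$$
Q_1(v)\ge e^{-C\sqrt{d\log d}}\,\|v\|^2=n^{-o(1)}\|v\|^2 .
$$

*Proof.* Let $\tilde x_k=(x_k,1)$ and $s_k=\|\tilde x_k\|\in[1,\sqrt2]$. Let $c_{kk'}$ be the cosine of the angle between $\tilde x_k$ and $\tilde x_{k'}$. Keep only the derivative in $b$, integrate out $a$, and keep only the Hermite component of an odd degree $\ell$. This gives
$$
Q_1(v)\ge\sum_{k,k'}v_kv_{k'}\,\beta(s_k)\beta(s_{k'})\,c_{kk'}^\ell,
\qquad
\beta(s)=\frac{s^\ell\,\mathbb E\,\sigma^{(\ell+1)}(sZ)}{\sqrt{\ell!}},
$$
where $Z\sim N(0,1)$. By Fourier inversion,
$$
|\beta(s)|=\frac1{2\pi\sqrt{\ell!}}\int t^{\ell-1}\psi(t/s)\,e^{-t^2/2}\,dt .
$$
The integrand is nonnegative, and $\psi(t/s)\ge e^{-\pi|t|}$ for $s\ge1$. Restrict the integral to $[\sqrt\ell,\sqrt\ell+1]$ and use $\ell!\le e\sqrt\ell(\ell/e)^\ell$. We obtain $|\beta(s)|\ge e^{-C\sqrt\ell}$.

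Lagrange's identity gives $1-c_{kk'}^2\ge h^2\|k-k'\|^2/4$. Choose the least odd $\ell\ge8h^{-2}\log(10d)$, so that $\ell=O(d\log d)$. Then $|c_{kk'}|^\ell\le(10d)^{-\|k-k'\|^2}$, and
$$
\sum_{k'\ne k}|c_{kk'}|^\ell\le\Big(1+\frac2{10d-1}\Big)^d-1<\frac12 .
$$
By diagonal dominance, the matrix $(c_{kk'}^\ell)$ is at least $I/2$. ∎

**Lemma 5.2 (Finite width).** *For each fixed $\nu\ge1$, with high probability,*
$$
|\widehat Q_\nu(v)-Q_\nu(v)|\le\tfrac14\big(Q_\nu(v)+Q_1(v)\big)\quad\text{for all }v .
$$
*In particular, $\widehat Q_1\ge Q_1/2$ and $\lambda_0\ge n^{-1-o(1)}$.*

*Proof.* We use the following consequence of the matrix Bernstein inequality [12]. If $Y_1,\dots,Y_M$ are i.i.d. $n\times n$ matrices with $0\preceq Y_j\preceq RI$ and $\mathbb EY_j\preceq I$, then their average is within $1/8$ of its mean in operator norm, except with probability $2ne^{-c'M/R}$. Here $c'>0$ is an absolute constant.

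Let $X_j$ be the matrix of the form $v\mapsto\|\nabla^\nu G_v(\vartheta_j^0)\|^2$, and let $S$ be the matrix of $Q_\nu+Q_1$. Twins have the same $X_j$, so $\widehat Q_\nu$ is an average of $M\ge m/2$ independent terms. Take
$$
Y_j=S^{-1/2}X_jS^{-1/2}\,\mathbf 1\{\|\vartheta_j^0\|_\infty\le d\}.
$$
By (2) and Lemma 5.1, we may take $R=n^{1+o(1)}$. The same estimates and the Gaussian tail bound show that truncation changes the mean by $o(1)$. Since $M/R\ge n^{\varepsilon-o(1)}$, the claim follows. ∎

### 5.2 The largest PL ball

Set
$$
r_*=n^{\varepsilon/8}\sqrt{m/n},\qquad\text{so that}\qquad r_*^2=mn^{5\gamma-1}.
$$
Let $\theta^\dagger$ be obtained from $\theta_0$ by replacing every resonant $w_j^0$ by zero.

**Theorem 5.3 (Collapse of the NTK).** *Take the inputs of Definition 4.1 and either initialization. With high probability,*
$$
\lambda_0\ge n^{-1-o(1)},\qquad \|\theta^\dagger-\theta_0\|\le r_*,\qquad \lambda_{\min}(\Theta_{\theta^\dagger})\le n^{-A}.
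$$

*Proof.* The first claim is Lemma 5.2. By (4),
$$
\|\theta^\dagger-\theta_0\|^2\le d^3mn^{4\gamma-1}\le r_*^2 .
$$
Every weight vector of $\theta^\dagger$ is quiet, so Lemma 4.3 gives
$$
\|J_{\theta^\dagger}^\top y\|\le\max\{1,\max_j|a_j|\}\,n^{-A-1}\le n^{-A}. \tag{5}
$$
Finally, $\lambda_{\min}(\Theta_{\theta^\dagger})\le\|J_{\theta^\dagger}^\top y\|^2/n^2$. ∎

To obtain a width bound, we must show that $\theta^\dagger$ is closer to initialization than every point of small loss. This includes points where the linearized model is inaccurate.

**Theorem 5.4 (Nearly quadratic width is necessary).** *Take the data of Definition 4.1, and let $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$. With high probability, the following hold for every ball $\mathcal R=B(r)$ with $\mathcal L_{\mathcal R}^*\le1/4$.*

1. *Under either initialization, $\min_{\theta\in\mathcal R}\lambda_{\min}(\Theta_\theta)\le n^{-A}$.*
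2. *Under paired initialization, $\mathcal R$ is not an LPLR with any constant $\mu>n^{-A}$.*
3. *Under independent initialization, the conclusion of part 2 holds provided $r\ge3\sqrt n$.*

*Proof.* **The loss stays large on $B(r_*)$.** Fix any $\theta$, and put $\delta_j=\|\vartheta_j-\vartheta_j^0\|$. Since $\|y\|_1\le n$, we have $\|\nabla_wF\|\le n$ and $\|\nabla_w^2F\|\le n/4$ everywhere.

Suppose $w_j^0$ is quiet. Expand in $w$ around $(w_j^0,b_j)$, using that Lemma 4.3 holds for every bias. This gives both
$$
|F(w_j,b_j)|\le n^{-A-1}(1+\delta_j)+\frac n8\delta_j^2
\qquad\text{and}\qquad
|F(w_j,b_j)|\le n^{-A-1}+n\delta_j .
$$
Write $a_j=a_j^0+(a_j-a_j^0)$. Apply the first bound to the first term and the second bound to the second. The result is
$$
|a_jF(w_j,b_j)|\le1+dn\delta_j^2 .
$$
If $w_j^0$ is resonant, use $F(0,b)=0$ instead:
$$
|a_jF(w_j,b_j)|\le n|a_j|\,\|w_j\|\le2nd^3+2n\delta_j^2 .
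$$
Now $\langle y,f_\theta\rangle=m^{-1/2}\sum_ja_jF(w_j,b_j)$. Summing these bounds and using (4), we obtain
$$
\mathcal L(\theta)\ge\frac12-\frac{\langle y,f_\theta\rangle}n
\ge\frac12-\frac{r_*^2+d\,\|\theta-\theta_0\|^2}{\sqrt m}.
$$
On $B(r_*)$ this is at least $\frac12-(d+1)n^{-\varepsilon/4}>\frac14$. Hence $r>r_*$ and $\theta^\dagger\in\mathcal R$, which proves part 1.

**Paired initialization.** Twins are reset together, so $f_{\theta^\dagger}=0$. Thus $\mathcal L(\theta^\dagger)=1/2$ and $\nabla\mathcal L(\theta^\dagger)=-J_{\theta^\dagger}^\top y/n$. Substituting (5) into (1) gives $\mu\le2n^{-2A-2}$.

**Independent initialization.** Let $\Pi$ project onto the row space of the $n\times m$ matrix of hidden activations at $\theta^\dagger$. It has rank at most $n$ and is independent of $a^0$. Hence $\|\Pi a^0\|\le2\sqrt n$ with high probability.

Replace the output weights of $\theta^\dagger$ by $a^0-\Pi a^0$. The new point lies in $B(3\sqrt n)$ and has zero output. Its output weights are at most $d+2\sqrt n\le n$ in absolute value, so (5) still holds. The preceding argument now applies. ∎

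The standard argument of [2, 3] attains both bounds.

**Proposition 5.5 (Matching upper bound).** *Take any labels, any inputs of norm at most one, and any width. Suppose $\lambda_0>0$ and $\max_j|a_j^0|\le\alpha$, where $\alpha\ge1$. Then the ball of radius $r=\sqrt{m\lambda_0}/(8\alpha)$ is an LPLR with constant $\lambda_0/4$.*

*Suppose also that $\mathcal L$ is $L$-smooth on this ball and that*
$$
m>2048\,\alpha^2\mathcal L(\theta_0)/\lambda_0^2 .
$$
*Then GD with step size $\eta\le1/L$ stays in the ball, and $\mathcal L(\theta^{(t)})\le(1-\eta\lambda_0/4)^t\mathcal L(\theta_0)$.*

*Proof.* The gradient of one neuron at one input is $(\sigma(z),a\sigma'(z)\tilde x)$, where $z$ is the preactivation and $\|\tilde x\|\le\sqrt2$. It differs from its initial value by at most $4\alpha\|\vartheta_j-\vartheta_j^0\|$. Hence, on $B(r)$,
$$
\|J_\theta-J_0\|\le4\alpha\sqrt{n/m}\,\|\theta-\theta_0\|\le\tfrac12\sqrt{n\lambda_0}.
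$$
It follows that $\lambda_{\min}(\Theta_\theta)\ge\lambda_0/4$ there.

For a gradient step $\theta\to\theta^+$ inside the ball, with step size at most $1/L$, the descent lemma and $\|\nabla\mathcal L\|^2\ge\lambda_0\mathcal L/2$ give
$$
\sqrt{\mathcal L(\theta)}-\sqrt{\mathcal L(\theta^+)}\ge\sqrt{\lambda_0/32}\,\|\theta^+-\theta\| .
$$
If some step left the ball, shorten the first such step so that it ends on the boundary. Summing would give $r\le\sqrt{32\mathcal L(\theta_0)/\lambda_0}$, contrary to the width assumption. The rate follows from the descent lemma. ∎

For $\lambda_0=n^{-1-o(1)}$ and $\alpha,\mathcal L(\theta_0)\le n^{o(1)}$, this radius is $n^{-o(1)}\sqrt{m/n}$, and width $n^{2+o(1)}$ suffices.

**Remark 5.6 (The radius allowed by [1]).** Multiplying all output weights by $1+s$ multiplies the hidden-layer part of $\Theta_{\theta_0}$ by $(1+s)^2$ and leaves the rest unchanged. Testing on the constant vector shows that this part has norm at least
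$$
\frac1m\sum_j(a_j^0)^2\Big(\frac1n\sum_k\sigma'(\langle w_j^0,x_k\rangle+b_j^0)\Big)^2 .
$$
This quantity has mean at least $1/4$ and variance $O(1/m)$. Also $\|a^0\|\le2\sqrt m$ with high probability. Thus $L_\Theta\ge1/(8\sqrt m)$ on every ball around $\theta_0$, and the condition $L_\Theta r<\lambda_0$ forces $r\le n^{-1+o(1)}\sqrt m$.

### 5.3 Linear convergence without a ball

The point $\theta^\dagger$ moves a few neurons a long way. We now exclude such moves by considering
$$
\mathcal T=\{\theta:\|\vartheta_j-\vartheta_j^0\|\le\rho\text{ for all }j\},\qquad\rho=n^{-2\gamma}.
$$
This convex region extends to distance $\rho\sqrt m$ from initialization, far beyond $r_*$.

**Lemma 5.7 (A product region is an LPLR).** *With high probability, for all $v$,*
$$
\Big(\frac1m\sum_j\sup_{\|\vartheta-\vartheta_j^0\|\le\rho}\|\nabla^2G_v(\vartheta)\|^2\Big)^{1/2}\le n^\gamma\|J_0^\top v\| . \tag{6}
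$$
*Consequently, with $\zeta=n^{-\gamma}$,*
$$
\|(J_\theta-J_0)^\top v\|\le\zeta\|J_0^\top v\|\qquad(\theta\in\mathcal T), \tag{7}
$$
*and $\lambda_{\min}(\Theta_\theta)\ge\lambda_0/2$ on $\mathcal T$.*

*Proof.* Let $E_\ell$ be the squared $L^2$ norm of the degree-$\ell$ Hermite component of $G_v$. Then
$$
Q_\nu(v)=\sum_\ell\ell(\ell-1)\cdots(\ell-\nu+1)\,E_\ell .
$$
For $2\le\nu<N$ and $\ell_0\ge2N$, splitting the sum at $\ell_0$ gives
$$
Q_\nu\le\ell_0^\nu Q_1+(\ell_0/2)^{\nu-N}Q_N .
$$
For fixed $N$, (2) and Lemma 5.1 imply $Q_N\le n^2Q_1$. Taking $\ell_0=n^{\gamma/\nu}$ and $N=\nu+\lceil3\nu/\gamma\rceil$ yields $Q_\nu\le2n^\gamma Q_1$. By Lemma 5.2, with high probability $\widehat Q_\nu\le6n^\gamma\widehat Q_1$ for each fixed $\nu$.

Choose a constant $\nu_0$ with $\rho^{\nu_0-2}\le1/n$. Expand $\nabla^2G_v$ around each $\vartheta_j^0$, using derivatives of $G_v$ of order below $\nu_0$. By (2), the remainder is at most $Cd^2n^{-1/2}\|v\|\le\|J_0^\top v\|$. The left side of (6) is therefore at most
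$$
\sum_{\nu=2}^{\nu_0-1}\widehat Q_\nu(v)^{1/2}+\|J_0^\top v\|\le Cn^{\gamma/2}\|J_0^\top v\| .
$$
This proves (6). The mean value inequality gives (7), and the eigenvalue bound follows. ∎

**Theorem 5.8 (Convergence at nearly linear width).** *Take the inputs of Definition 4.1, paired initialization, and $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$. Choose a step size $n^{-A}\le\eta\le1/\|\Theta_{\theta_0}\|$, and then replace the labels by an independent vector $z\sim N(0,I_n)$. With high probability:*

1. *All GD iterates lie in $\mathcal T$, and $\mathcal L(\theta^{(t)})\le(1-\eta\lambda_0/2)^t\mathcal L(\theta_0)$.*
2. *Every ball $B(r)$ containing the iterates also contains $\theta^\dagger$, where $\lambda_{\min}(\Theta_{\theta^\dagger})\le n^{-A}$.*

*Proof.* Fix an initialization satisfying the preceding high-probability conclusions. Put
$$
\tau=\eta/n,\qquad \kappa=n^{-4\gamma},\qquad t_*=\lceil n^\gamma/\tau\rceil,\qquad T=\tau t_*\le2n^\gamma .
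$$
Write $e_t=f_{\theta^{(t)}}-z$ and $J_t=J_{\theta^{(t)}}$. The update is $\theta^{(t+1)}=\theta^{(t)}-\tau J_t^\top e_t$, and $\tau\|J_0\|^2\le1$.

Call a vector $e$ *flat* if
$$
\|\nabla G_e(\vartheta)\|\le\kappa\sqrt m
\quad\text{and}\quad
\|\nabla^2G_e(\vartheta)\|\le\kappa\sqrt m
\qquad\text{for all }\|\vartheta\|\le d^2 .
$$
For $t\le t_*$, let $Z_t$ be the set of label vectors for which $e_0,\dots,e_{t-1}$ are flat, with $Z_0=\mathbb R^n$. A flat residual moves each neuron by at most $\tau\kappa$. On $Z_t$, each neuron therefore stays within $T\kappa\le\rho/2$ of its initial value through step $t$.

**Step 1: $e_t$ is a 1-Lipschitz function of the labels on $Z_t$.** Take $z,z'\in Z_t$, and mark the second trajectory with primes. Define
$$
u_s=e_s-e_s',\qquad g_s=J_0^\top u_s,\qquad
\Delta_s=\theta^{(s)}-\theta'^{(s)},\qquad \Delta=\max_{s\le t}\|\Delta_s\| .
$$
For $s<t$,
$$
\Delta_{s+1}-\Delta_s=-\tau J_s^\top u_s-\tau(J_s-J_s')^\top e_s' .
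$$
By (7) and flatness of $e_s'$,
$$
\|\Delta_{s+1}-\Delta_s+\tau g_s\|\le\tau(\zeta\|g_s\|+\kappa\Delta). \tag{8}
$$
Let $\bar J$ and $\bar J'$ be the Jacobians averaged along the two steps. Then
$$
u_{s+1}-u_s=J_0(\Delta_{s+1}-\Delta_s)+(\bar J-J_0)(\Delta_{s+1}-\Delta_s)+(\bar J-\bar J')(\theta'^{(s+1)}-\theta'^{(s)}).
$$
Pair the last two terms with any $v$. By (7), the first pairing is at most $\zeta\|\Delta_{s+1}-\Delta_s\|\,\|J_0^\top v\|$. Each primed neuron moves by at most $\tau\kappa$, so (6) and Cauchy–Schwarz bound the second by $\tau\kappa n^\gamma\Delta\|J_0^\top v\|$.

A vector whose pairing with every $v$ is at most $M\|J_0^\top v\|$ equals $J_0\xi$ for some $\xi$ with $\|\xi\|\le M$. Together with (8), this gives
$$
u_{s+1}=u_s+\tau J_0(\xi_s-g_s),\qquad \|\xi_s\|\le3\zeta\|g_s\|+2n^{-3\gamma}\Delta .
$$
Using $\tau\|J_0\|^2\le1$, we obtain
$$
\|u_{s+1}\|^2-\|u_s\|^2\le\tau\big(\|\xi_s\|^2-\|g_s\|^2\big)
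\le-\frac\tau2\|g_s\|^2+8\tau n^{-6\gamma}\Delta^2 . \tag{9}
$$
Let $\Sigma=\sum_{s<t}\tau\|g_s\|^2$. Summing (8) gives $\Delta\le(1+\zeta)\sqrt{T\Sigma}+T\kappa\Delta$, so $\Delta^2\le4T\Sigma$. Summing (9) now gives
$$
\|u_t\|^2\le\|z-z'\|^2-\big(\tfrac12-32T^2n^{-6\gamma}\big)\Sigma\le\|z-z'\|^2 .
$$

**Step 2: descent inside $\mathcal T$.** For $z'=0$ the primed trajectory is constant and has zero residual. The terms bounded above by multiples of $\Delta$ then vanish, and flatness is not needed. Thus every GD step with both endpoints in $\mathcal T$ satisfies
$$
\|e_{s+1}\|^2\le\|e_s\|^2-\frac\tau2\|J_0^\top e_s\|^2\le(1-\eta\lambda_0/2)\|e_s\|^2 . \tag{10}
$$

**Step 3: the residuals remain flat.** Swapping every pair of twins and negating all output weights is an orthogonal map. It fixes $\theta_0$ and sends $f_\theta$ to $-f_\theta$. Hence $e_t(-z)=-e_t(z)$, and $Z_t$ is symmetric.

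For fixed $v$, the function $z\mapsto\langle v,e_t(z)\rangle$ is therefore odd and $\|v\|$-Lipschitz on $Z_t$. Extend it to $\mathbb R^n$ with the same Lipschitz constant and take the odd part. This is still an extension, and its Gaussian mean is zero. Gaussian concentration gives
$$
\Pr\big(z\in Z_t,\ |\langle v,e_t\rangle|>n^\gamma\|v\|\big)\le2\exp(-n^{2\gamma}/2). \tag{11}
$$

For $\|\vartheta\|\le d^2$, each first or second partial derivative of $G_e$ at $\vartheta$ has the form $\langle v,e\rangle$ with $\|v\|\le Cd^2\sqrt n$. Apply (11) to these vectors for all $t<t_*$, with $\vartheta$ ranging over a $(1/n)$-net. There are $e^{O(d^2)}$ events, so their total probability is $o(1)$.

Also $\|z\|\le2\sqrt n$ with high probability, and $\|e_t\|\le\|z\|$ on $Z_t$. By (2), passing from the net to an arbitrary $\vartheta$ costs $O(d^2)$. Outside the exceptional events, $z\in Z_t$ therefore implies that both derivatives in the definition of flatness are at most
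$$
Cd^3n^{1/2+\gamma}\le n^{1/2+6\gamma}\le\kappa\sqrt m .
$$
So $z\in Z_{t+1}$. By induction, $z\in Z_{t_*}$ with high probability.

**Step 4: containment for all time.** Since $n\lambda_0\ge n^{-o(1)}$, (10) gives $\|e_{t_*}\|\le n^{-2}$. A step taken from $\mathcal T$ has length at most $2\tau\|J_0\|\|e_s\|\le2\tau n\|e_s\|$. As long as (10) holds, the total length of the steps after $t_*$ is at most
$$
2\tau n\cdot n^{-2}\cdot\frac4{\eta\lambda_0}=\frac8{n^2\lambda_0}\le\frac\rho2 .
$$
Induction keeps every later iterate in $\mathcal T$. This proves part 1, and shows that the iterates converge to an interpolant $\theta^{(\infty)}\in\mathcal T$.

**Step 5: the trajectory leaves $B(r_*)$.** We have $z=\bar J(\theta^{(\infty)}-\theta_0)$, where $\bar J$ is the Jacobian averaged along this segment. By (7),
$$
\|z\|^2\le2\|J_0^\top z\|\,\|\theta^{(\infty)}-\theta_0\| .
$$
Now $\mathbb E\|J_0^\top z\|^2=\|J_0\|_F^2\le Cd^3n$. With high probability, $\|J_0^\top z\|\le d^2\sqrt n$ and $\|z\|^2\ge n/2$. Hence
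$$
\|\theta^{(\infty)}-\theta_0\|\ge\frac{\sqrt n}{4d^2}>r_* .
$$
The kernel does not depend on the labels, so Theorem 5.3 gives part 2. ∎

### 5.4 Scope and limitations

**Architecture.** The lower bounds concern two-layer networks in the NTK scaling. They limit any general improvement of [1], whose theorems cover this case. They do not establish a quadratic threshold for the deep, He-initialized networks in its experiments.

**Labels.** Theorem 5.4 rules out the PL inequality itself for the checkerboard labels. For Gaussian labels, Theorem 5.8 rules out uniform kernel conditioning on the enclosing ball. It does not determine that ball's PL constant for those labels.

**Worst case.** The inputs form a lattice, and the constants grow quickly with $A$ and $1/\varepsilon$. We make no claim about typical data or practical sample sizes.

## 6 Consequences for Empirical Validation

The experiments of [1] measure the smallest NTK eigenvalue along the trajectory, on a subset of the inputs. Theorem 5.8 shows that even the full kernel, measured at every iterate, does not certify conditioning on the enclosing ball. Subsampling introduces a second limitation.

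**Corollary 6.1 (Subset kernels miss the collapse).** *With high probability, simultaneously for all subsets of at most $n^{1-\varepsilon}$ inputs, every eigenvalue of the subset NTK at $\theta^\dagger$ is $1+o(1)$ times its value at $\theta_0$.*

*Proof.* By (2) and (4), each entry of $J_\theta J_\theta^\top$ changes by at most $Cd^3n^{4\gamma-1}$ between the two points. A principal submatrix of the stated size therefore changes by at most $Cd^3n^{4\gamma-\varepsilon}$ in operator norm. By interlacing and Lemma 5.2, its initial eigenvalues are at least $n^{-o(1)}$. Weyl's inequality completes the proof. ∎

## 7 Discussion and Conclusion

**What is settled.** For well-conditioned two-layer softplus networks, the Lipschitz-kernel condition of [1] can be replaced by one that gives radius about $\sqrt{m/n}$ and proves containment at width about $n^2$. No argument that requires a PL inequality on a ball around initialization can improve either exponent in general, even if it accepts a polynomially smaller PL constant.

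**What the shape of the region costs.** A Euclidean ball allows its whole radius to be spent on a few neurons, and in our example a few neurons carry an entire direction of the kernel. A product region excludes such moves. For Gaussian labels it certifies the same rate at nearly linear width.

**Open questions.** We do not know whether the collapse occurs with additional hidden layers, or whether the restriction $r\ge3\sqrt n$ can be removed from part 3 of Theorem 5.4.

## Broader Impact Statement

These results are mathematical. Their practical relevance is limited to the interpretation of convergence guarantees and kernel diagnostics.
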